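# Bellman Seminorms Beyond the Span: Minimax Sample Complexity with Known and Hidden Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which seminorms can replace the span seminorm in average reward reinforcement learning, and how many samples the replacement saves. We first show that a seminorm determines greedy policies and makes the Bellman operator Lipschitz exactly when its kernel is an invariant space of uncontrollable functions. We then assume that the seminorm Bellman equation has a solution of seminorm at most $B$. This number can be arbitrarily smaller than the bias span, which governs the existing optimal bounds.

For $S$ states and $A$ actions, we determine, up to logarithmic factors, the minimax number of samples needed to find an $\epsilon$-optimal policy. It is $SAB/\epsilon^2$ if the kernel is known. It is $SAB/\epsilon^3$ if the kernel is hidden, even when the kernel is two-dimensional. Two kinds of structure reduce this price, separately or together. If the hidden kernel comes from a partition into $m$ cells, and one known policy contracts modulo the kernel within $\tau\ge B$ steps, the answer is $SA\,\epsilon^{-2}\min\{B/\epsilon,\,mB,\,\tau\}$.

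## 1 Introduction

Many fixed-point problems need to be solved only up to errors in a subspace. [Chen et al., 2025] formalize this through the equation $p(T(x)-x)=0$, where $p$ is a seminorm and $T$ is a contraction with respect to $p$. Their theory allows an arbitrary kernel, and their bounds measure the solution $x^*$ only through $p(x^*)$. A larger kernel should therefore make a problem easier.

Their applications to reinforcement learning (RL), however, use kernels of dimension at most one, corresponding to constant value functions. The minimax theory of average reward RL also discards only the constants, and its complexity measure is the span of the optimal bias. This measure can be very pessimistic. If a slowly changing economy shifts all rewards, the span is at least of the order of the duration of an economic cycle, even when each decision is forgotten after a few steps.

This suggests the following question.

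> *How large can the kernel of a Bellman seminorm be, and does a larger kernel save samples when the learner does not know it?*

The answer does not follow from the existing seminorm theory. Sampling noise depends on the whole value function, including its possibly huge component in the kernel. Moreover, a kernel larger than the constants depends on the unknown transition law.

### 1.1 Main Contributions

- **Admissible Kernels.** We characterize the kernels compatible with policy optimization and identify the largest one (Theorem 1). This step is elementary.

- **Learning Modulo a Kernel.** One algorithm attains all the bounds in the table below, without any communication assumption (Theorem 2). When the kernel is hidden, the algorithm never identifies it. In particular, a contraction in an *unknown* admissible seminorm gives the same bound as a span contraction, up to logarithmic factors (Corollary 1).

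- **Matching Lower Bounds.** Every row of the table is optimal up to logarithmic factors, even under adaptive sampling, subject to the size conditions in Theorem 3. The $\epsilon^{-3}$ dependence already appears with four states (Proposition 1).

| What the learner knows about the kernel $E$ | Minimax sample complexity |
|---|---|
| $E$ itself | $SA\,B/\epsilon^2$ |
| Only that $E$ exists | $SA\,B/\epsilon^3$ |
| $E$ comes from a partition with at most $m$ cells | $SA\min\{mB,\,B/\epsilon\}/\epsilon^2$ |
| A given policy contracts modulo $E$ in $\tau\ge B$ steps | $SA\min\{\tau,\,B/\epsilon\}/\epsilon^2$ |

### 1.2 Related Literature

**Seminorm Contractions.** We use the framework and the fixed-point theorem of [Chen et al., 2025]. The quotient by the constants also underlies [Devraj and Meyn, 2021] and [Lee et al., 2025]. An instance-dependent seminorm for a lazy Bellman operator is constructed in [Chen et al., 2026]. We know of no minimax analysis in terms of a Bellman seminorm with a larger kernel.

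**Sample Complexity in Average Reward RL.** Optimal bounds under uniform mixing follow from [Jin and Sidford, 2021] and [Wang et al., 2024]. For weakly communicating models with bias span $H$, [Wang et al., 2022] proved an upper bound $\tilde O(SAH/\epsilon^3)$ by a reduction to discounting, and a lower bound $\Omega(SAH/\epsilon^2)$. The gap was closed in [Zurek and Chen, 2024], with refinements in [Zurek and Chen, 2025a, 2025b, 2026]. Our first row recovers their rate when $E$ consists of the constants, and can be arbitrarily smaller otherwise. Our second row shows that the older $\epsilon^{-3}$ rate is the correct one for a hidden kernel.

**Exogenous States and Rewards.** The closest idea is due to [Dietterich et al., 2018] and [Trimponias and Dietterich, 2023]. They show that removing an exogenous reward preserves optimal policies and that a maximal exogenous decomposition exists, and they give discovery algorithms. Theorem 1 is a linear-algebraic counterpart of their structural results. The guarantees in [Efroni et al., 2022; Wan et al., 2024; Maran et al., 2026; Pla et al., 2026] use exogeneity mainly to reduce the dependence on the size of the model. We use it to reduce the dependence on the time scale. Our algorithm can be viewed as a state-dependent, multiscale form of reward centering [Naik et al., 2024].

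## 2 Preliminary Results on Bellman Seminorms

### 2.1 Background

Consider a Markov decision process (MDP) with state space $\mathcal S$ of size $S$, action space $\mathcal A$ of size $A$, reward $\mathcal R:\mathcal S\times\mathcal A\to[0,1]$, and transition law $P$. We write $\|\cdot\|$ for the sup norm and $e$ for the all-ones function. A state function is also regarded as a state-action function that ignores the action. Let
$$
(Pv)(s,a)=\sum_{s'}P(s'\mid s,a)v(s'),\qquad V_Q(s)=\max_aQ(s,a),\qquad \mathcal H(Q)=\mathcal R+PV_Q .
$$

For a stationary, possibly randomized policy $\pi$, let $P_\pi$ be its transition matrix and $P_\pi^\infty$ the Cesàro limit of the powers of $P_\pi$. For a state-action function $r$, let $r_\pi(s)=\sum_a\pi(a\mid s)r(s,a)$. The average reward of $\pi$ is the vector $\rho^\pi=P_\pi^\infty\mathcal R_\pi$. We call $\pi$ *$\epsilon$-optimal* if $\rho^\pi\ge\rho^{\pi'}-\epsilon e$ for every stationary $\pi'$.

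### 2.2 Admissible Kernels

For a subspace $E$, define the seminorm $p_E(x)=\min_{f\in E}\|x-f\|$.

**Definition 1.** A subspace $E\subseteq\mathbb R^{\mathcal S}$ is *admissible* if $e\in E$ and $Pf\in E$ for all $f\in E$. In particular, $Pf$ does not depend on the action.

**Theorem 1.** *Let $E$ be a subspace of $\mathbb R^{\mathcal S\times\mathcal A}$ containing $e$. The following are equivalent.*

1. *$E$ is admissible.*
2. *There is a seminorm $p$ with kernel $E$ such that $\mathcal H$ is Lipschitz in $p$, and such that $Q_1$ and $Q_2$ have the same greedy actions whenever $p(Q_1-Q_2)=0$.*
3. *Statement 2 holds with $p=p_E$ and Lipschitz constant one.*

*The largest admissible subspace $E^\star$ consists of all $f\in\mathbb R^{\mathcal S}$ such that, for every $s$ and $t$, the expectation $\mathbb E[f(S_t)\mid S_0=s]$ is the same under all policies, stationary or not.*

The proof is in Appendix A. We say that $E$ is a *partition kernel* if it consists of all functions that are constant on the cells of a partition of $\mathcal S$. Such a kernel is admissible exactly when the law of the next cell depends only on the current cell, so that the cell is an exogenous variable. Section 4.1 gives an admissible kernel of a different kind.

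### 2.3 The Seminorm Bellman Equation

For an admissible $E$, consider the equation
$$
p_E\big(\mathcal H(Q^*)-Q^*\big)=0. \tag{1}
$$
In a weakly communicating MDP with optimal bias $h^*$, the usual differential Q-function solves Eq. (1) and satisfies $p_E(Q^*)\le(1+\operatorname{span}(h^*))/2$.

Existence also follows from the fixed-point theorem of [Chen et al., 2025, Section 2.2]: if $T:\mathbb R^d\to\mathbb R^d$ is a contraction in a seminorm $p$, then $p(T(x^*)-x^*)=0$ for some $x^*$. We will use the following consequence, proved in Appendix A.

**Lemma 1.** *Suppose that $E$ is admissible and that some state $o$ satisfies $P(o\mid s,a)\ge q>0$ for all $(s,a)$. Then $\mathcal H$ and every $P_\pi$ are $(1-q)$-contractions in $p_E$, and Eq. (1) has a solution with $p_E(Q^*)\le p_E(\mathcal R)/q$.*

**An Example.** Let $s=(x,z)$, where $z\in\{0,1\}$ flips with probability $\nu$ at each step. Independently, $x$ is reset to a fixed value with probability $1/2$, and otherwise follows any controlled law. Let the rewards lie in $[0,1/3]$ when $z=0$ and in $[2/3,1]$ when $z=1$.

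The optimal average reward is at distance at least $1/6$ from one of these intervals. Stopping at the first flip then shows that $\operatorname{span}(h^*)\ge1/(6\nu)$. Now let $E$ consist of the functions of $z$. The reset half of $Pv$ lies in $E$, so $\mathcal H$ is a $1/2$-contraction in $p_E$, and $p_E(Q^*)\le 2p_E(\mathcal R)\le 1/3$ for every $\nu$.

## 3 Learning Modulo a Kernel

### 3.1 Problem Setting

The learner knows $\mathcal R$ and can draw independent samples from any $P(\cdot\mid s,a)$. Our standing assumption is the following.

**Assumption 1.** For some admissible $E$, Eq. (1) has a solution with $p_E(Q^*)\le B$, where $B\ge1$.

The next assumption concerns the same $E$, and each of its parts is optional. We set $m=\infty$ or $\tau=\infty$ when the corresponding part is not assumed.

**Assumption 2.**

1. $E$ is a partition kernel with at most $m$ cells.
2. For a known deterministic policy $\pi_0$ and an integer $\tau\ge B$, we have $p_E(P_{\pi_0}^\tau v)\le p_E(v)/2$ for all $v\in\mathbb R^{\mathcal S}$.

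The learner is given $B$, $m$ and $\tau$. Define
$$
\Gamma=\begin{cases}B,&\text{if $E$ is known},\\ \min\{B/\epsilon,\ mB,\ \tau\},&\text{if $E$ is hidden}.\end{cases} \tag{2}
$$

### 3.2 Multiscale Kernel Centering

For a reward $r$ and $\lambda>0$, define the discounted values $V_\lambda[r]$ and $V^\pi_\lambda[r]$ as the unique solutions of
$$
(1+\lambda)V=\max_a\,(r+PV),\qquad (1+\lambda)V^\pi=r_\pi+P_\pi V^\pi. \tag{3}
$$
A horizon $1/\lambda$ of order $B/\epsilon$ is long enough for our purposes. At that horizon, however, the values can be of order $B/\epsilon$, which makes them expensive to estimate. We therefore double the horizon gradually, and at each stage subtract from the reward a function that is close to $E$.

Let $\ell=\lceil\log_2(12/\epsilon)\rceil$ and $L_0=130\,\ell^2\Gamma$. Let $J$ be the largest integer $j\ge0$ with $2^{-j}\cdot12B/\epsilon\ge L_0$, and let $J=0$ if there is none. Set $L=2^{-J}\cdot12B/\epsilon$ and $\lambda_j=2^{-j}/L$. Then
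$$
\lambda_J=\frac{\epsilon}{12B},\qquad J\le\ell,\qquad 12B\le L<2L_0,\qquad L\ge L_0\ \text{ if }J\ge1. \tag{4}
$$
Finally, let $\iota=\log(2SAB/(\epsilon\delta))$, and let $C$ be a sufficiently large absolute constant.

**Algorithm 1 (Multiscale Kernel Centering).** Set $u_0=0$. For $j=0,\dots,J$:

1. Draw $\lceil CL\iota/\epsilon^2\rceil$ fresh samples at every pair $(s,a)$, and form the empirical law $\hat P$.
2. Solve $(1+\lambda_j)\hat V_j=\max_a(\mathcal R-u_j+\hat P\hat V_j)$, and let $\hat\pi_j$ be a maximizing policy.
3. If $j=J$, return $\hat\pi_J$. Otherwise, round $\hat V_j$ to $g_j$ and set $u_{j+1}=u_j+\lambda_jg_j$.

If $\Gamma=B/\epsilon$, then $J=0$ and no rounding occurs. Otherwise, we use one of three rules.

- **Known kernel.** Let $g_j$ be a nearest point to $\hat V_j$ in $E$.
- **Hidden partition ($\Gamma=mB$).** Sort the states by $\hat V_j$, and cut the list wherever consecutive values differ by more than $8B$. On each resulting cluster, let $g_j$ be the midpoint of the range of $\hat V_j$.
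- **Hidden contraction ($\Gamma=\tau$).** From each state $s$, run $\lceil C\iota/\epsilon^2\rceil$ independent trajectories of $\pi_0$ for $\ell\tau$ steps. Let $g_j(s)$ be the average of $\hat V_j$ at their endpoints.

### 3.3 Finite-Sample Analysis

**Theorem 2.** *Let $\epsilon,\delta\in(0,1)$. In the setting of Section 3.1, the following hold.*

1. *With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-optimal policy. The number of samples it uses is*
$$
O\!\left(\frac{SA\,\Gamma}{\epsilon^2}\,\ell^3\iota\right).
$$
2. *If $E$ is known, then $B$ need not be. With probability at least $1-\delta$, a doubling version of Algorithm 1 stops within the same bound and returns an $\epsilon$-optimal policy.*

In the example of Section 2.3, Theorem 2 gives $\tilde O(SA/\epsilon^2)$ samples for every $\nu$, whether or not $E$ is known. The span-based bound is at least of order $SA/(\nu\epsilon^2)$.

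The contraction hypothesis of [Chen et al., 2025] controls both $B$ and $\tau$. This gives the following result, proved in Appendix B.3.

**Corollary 1.** *Suppose that $\mathcal H$ is a $\gamma$-contraction in a seminorm $p$ whose kernel $E$ is admissible, and that $p_E\le p\le\kappa\,p_E$. Given $\gamma$ and $\kappa$, but neither $p$ nor $E$, Algorithm 1 finds an $\epsilon$-optimal policy with probability at least $1-\delta$ from*
$$
\tilde O\!\left(\frac{SA\log(2\kappa)}{(1-\gamma)\epsilon^2}\right)\ \text{samples}.
$$

### 3.4 Proof of Theorem 2

We need two lemmas. The first is a variant of the plug-in bounds in [Zurek and Chen, 2024, 2025a]. Appendix B.1 gives a short self-contained proof.

**Lemma 2.** *Let $\|r\|\le R$, $\lambda W\le R$ and $0<\Delta\le W$. Let $\hat V$ and $\hat\pi$ be the optimal value and a maximizing policy in Eq. (3) for the empirical law built from $n$ samples per pair, where*
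$$
n\ge\frac{576RW}{(\lambda\Delta)^2}\log\!\left(\frac{2SA}{\delta}\Big(\frac{96W}{\lambda\Delta}+2\Big)\right).
$$
*With probability at least $1-\delta$, both implications below hold.*

1. *If $\|V_\lambda[r]\|\le W$, then $\|\hat V\|\le2W$.*
2. *If $\|\hat V\|\le2W$, then $\hat V-\Delta e\le V^{\hat\pi}_\lambda[r]\le V_\lambda[r]\le\hat V+\Delta e$.*

The second lemma concerns the following commuting operators on $E$:
$$
G_j=\big((1+\lambda_j)I-P\big)^{-1},\qquad M_j=\lambda_jG_j,\qquad K_j=I-M_j=(I-P)G_j .
$$
The Neumann series gives $\|M_j\|\le1$, and hence $\|K_j\|\le2$. Losing a factor of two at every stage would cancel the benefit of centering. Because the $\lambda_j$ decrease geometrically, this loss does not accumulate. See Appendix B.2 for the proof.

**Lemma 3.** *For all $i\le j$, we have $\|K_iK_{i+1}\cdots K_j\|\le5$.*

*Proof of Theorem 2.* We apply Lemma 2 at most $J+1$ times and Hoeffding's inequality in at most $J$ stages. Each stage uses fresh samples, so these results apply conditionally on the past. We allow each application a failure probability of $\delta/(2\ell+1)$, and work on the event that none fails.

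**Step 1: Separating the kernel component.** Adding an element of $E$ to $Q^*$ preserves Eq. (1), so we may assume $\|Q^*\|\le B$. Put $h=V_{Q^*}$ and $u^*=\mathcal H(Q^*)-Q^*\in E$. Then $\max_a(\mathcal R-u^*+Ph)=h$, which says that $h=V_\lambda[\mathcal R-u^*+\lambda h]$. Since $\|V_\lambda[r]-V_\lambda[r']\|\le\|r-r'\|/\lambda$, we obtain
$$
\|V_\lambda[\mathcal R-u^*]\|\le2B\qquad\text{for all }\lambda>0. \tag{5}
$$
Substitution into Eq. (3) also gives
$$
V_{\lambda_j}[r+f]=V_{\lambda_j}[r]+G_jf\qquad\text{for all }f\in E. \tag{6}
$$

We will construct $\bar g_0,\bar g_1,\ldots\in E$, and set $\bar u_j=\sum_{i<j}\lambda_i\bar g_i$ and $f_j=G_j(u^*-\bar u_j)\in E$. We claim that, for all $j\le J$,
$$
\|u_j-\bar u_j\|\le\epsilon/12,\qquad \|u_j\|\le24,\qquad \|f_j\|\le10L. \tag{7}
$$
For $j=0$, Eq. (6) gives $f_0=V_{\lambda_0}[\mathcal R]-V_{\lambda_0}[\mathcal R-u^*]$. Thus $\|f_0\|\le L+2B$, and the claim holds. Assume now that it holds at stage $j$.

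**Step 2: Estimation.** Let $V_j=V_{\lambda_j}[\mathcal R-u_j]$. By Eqs. (4)–(7),
$$
\|V_j-f_j\|\le2B+\frac{\epsilon}{12\lambda_j}\le3B,\qquad\text{and so}\qquad \|V_j\|\le12L .
$$
We apply Lemma 2 with $R=25$, $W=12L$ and $\Delta=B$. Its sample size condition holds because $\lambda_jB\ge\epsilon/12$ and $L\le12B/\epsilon$. It follows that
$$
\|\hat V_j-f_j\|\le4B. \tag{8}
$$

**Step 3: Rounding.** Suppose that $j<J$, so that $L\ge L_0$. Let $D=64\ell\Gamma$. We show that some $\bar g_j\in E$ satisfies
$$
\|\bar g_j-f_j\|\le D,\qquad \|g_j-\bar g_j\|\le\epsilon L/24. \tag{9}
$$

*Known kernel.* Take $\bar g_j=g_j$. By Eq. (8), $\|g_j-f_j\|\le8B$.

*Hidden partition.* By Eq. (8), the values of $\hat V_j$ on one cell lie within $8B$ of each other. No cut can split a cell, so $g_j\in E$, and we take $\bar g_j=g_j$. The range of a cluster is covered by at most $m$ cell ranges and $m-1$ gaps, each of length at most $8B$. Hence $\|g_j-\hat V_j\|\le8mB-4B$, and $\|g_j-f_j\|\le8mB$.

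*Hidden contraction.* Let $t=\ell\tau$, and let $\bar g_j$ be a nearest point to $P_{\pi_0}^t\hat V_j$ in $E$. By Assumption 2 and Eq. (8),
$$
\|P_{\pi_0}^t\hat V_j-\bar g_j\|\le2^{-\ell}\cdot4B\le\min\{B,\ \epsilon L/48\}.
$$
Since $\|\hat V_j\|\le11L$, Hoeffding's inequality and a union bound over states give $\|g_j-P_{\pi_0}^t\hat V_j\|\le\epsilon L/48$. This proves the second inequality in Eq. (9).

For the first inequality, we use the fact that all policies act identically on $E$. Let $\pi$ be optimal for $V_j$. Then $\|P_\pi V_j-V_j\|=\|\lambda_jV_j-(\mathcal R-u_j)_\pi\|\le37$, and therefore
$$
\|P_{\pi_0}^tf_j-f_j\|=\|P_\pi^tf_j-f_j\|\le6B+\|P_\pi^tV_j-V_j\|\le6B+37t .
$$
Together with Eq. (8), this gives $\|\bar g_j-f_j\|\le B+4B+6B+37\ell\tau\le D$.

**Step 4: Closing the induction.** Equations (7) and (9) give $\|g_i\|\le12L$ for all $i\le j$. Since $\sum_i\lambda_i\le2/L$, the first two inequalities in Eq. (7) hold at stage $j+1$.

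For the third, note that $u^*-\bar u_{j+1}=(I-P)f_j+\lambda_j(f_j-\bar g_j)$. Applying $G_{j+1}$ yields
$$
f_{j+1}=K_{j+1}f_j+2M_{j+1}(f_j-\bar g_j).
$$
Unrolling this recursion and using Lemma 3, we get
$$
\|f_{j+1}\|\le5\big(\|f_0\|+2JD\big)\le5\big(L+2B+128\ell^2\Gamma\big)\le10L .
$$
Thus Eqs. (7) and (8) hold for all $j\le J$.

**Step 5: The output policy.** Write $\lambda=\lambda_J$. Multiplying Eq. (3) by $P_\pi^\infty$ gives, for every $\pi$,
$$
\rho^\pi=P_\pi^\infty\big(u_J+\lambda V_\lambda^\pi[\mathcal R-u_J]\big).
$$
All the matrices $P_\pi^\infty$ agree on $E$, so $\|(P_\pi^\infty-P_{\pi'}^\infty)v\|\le2p_E(v)$ for every $v$. Part 2 of Lemma 2 now gives
$$
\rho^\pi-\rho^{\hat\pi_J}\le\big(2p_E(u_J)+2\lambda\,p_E(\hat V_J)+2\lambda B\big)e. \tag{10}
$$
By Eqs. (7) and (8), the right-hand side is at most $12\lambda Be=\epsilon e$.

The empirical models use $O(\ell\,SAL\iota/\epsilon^2)$ samples, with $L=O(\ell^2\Gamma)$. The trajectories, if any, use $O(S\ell^2\Gamma\iota/\epsilon^2)$ samples. This proves part 1.

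**Step 6: Unknown $B$.** Run the algorithm with the guesses $B'=1,2,4,\dots$ and failure probabilities $\delta/(2B')$. Stop at the first run in which
$$
\|u_J\|\le24,\qquad\|\hat V_J\|\le24L,\qquad p_E(\hat V_J)\le4B'.
$$
Since $u_J\in E$ in every run, part 2 of Lemma 2 and Eq. (10) show that an accepted policy is $\epsilon$-optimal, even if the guess is wrong. By Steps 1–4, the first guess $B'\ge B$ is accepted if it is reached. Summing the geometrically increasing costs proves part 2. ∎

## 4 Lower Bounds

We now allow algorithms that choose their queries adaptively, use at most $N$ samples, and return a stationary policy. An algorithm *succeeds* on an MDP if its output is $\epsilon$-optimal with probability at least $3/4$.

### 4.1 A Four-State Example

**Proposition 1.** *Let $B\ge1$ and $\epsilon\le1/40$. There are two MDPs with four states, two actions and the same reward, each satisfying Assumption 1 with $\dim E=2$, such that succeeding on both requires $N\ge B/(4500\epsilon^3)$.*

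*Proof.* Let $q=5\epsilon/B$ and $\beta=\pm5\epsilon$. The states are $o$, with reward $1/2$, and $x_y$ for $y\in\{0,1/2,1\}$, with reward $y$. The chain stays where it is with probability $1-q$. Otherwise:

- from $x_y$, it moves to $o$;
- from $o$ under action 1, it moves to $x_{1/2}$;
- from $o$ under action 2, it moves to $x_1$ with probability $1/2+\beta$, and to $x_0$ with the remaining probability.

Let $f(o)=f(x_{1/2})=0$, $f(x_1)=1/2-\beta$ and $f(x_0)=-1/2-\beta$. Then $Pf=(1-q)f$, so the space $E$ spanned by $e$ and $f$ is admissible. Since $\|\mathcal R-f-e/2\|=|\beta|$, Lemma 1 gives $p_E(Q^*)\le B$.

The average reward of $\pi$ is $1/2+\beta\,\pi(2\mid o)/2$, so an $\epsilon$-optimal policy reveals the sign of $\beta$. Each sample contributes at most $4q\beta^2/(1/4-\beta^2)\le18q\beta^2$ to the Kullback–Leibler divergence between the two experiments. By Pinsker's inequality, success on both requires $18Nq\beta^2\ge1/2$. ∎

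### 4.2 The Minimax Lower Bound

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $\Gamma$ be as in Eq. (2), and suppose that $\epsilon\le1/40$, $A\ge2$, $S\ge16(\Gamma/B)^4$ and $B\ge4\log_2S$. An algorithm that succeeds on every MDP in the corresponding setting of Section 3.1 must have*
$$
N\ge c\,\frac{SA\,\Gamma}{\epsilon^2}.
$$
*When $m=\infty$, this remains true under the additional promise that $\dim E\le2$.*

The proof is in Appendix C, and the idea is as follows. A reward is the sum of a hidden exogenous level, which takes $k\approx\Gamma/B$ values, and a small controllable sign. One action favors positive signs. A learner who knows the cells observes those signs directly. A learner who does not know them sees only a small shift of a smooth distribution on about $k$ levels, which carries about $k^2$ times less information.

The hard instances can be solved with $\tilde O(SAB/\epsilon^2)$ samples once $E$ is revealed. Thus the factor $\Gamma/B$ is entirely the cost of not knowing the kernel. This also clarifies the role of contraction. With a known kernel, the optimal rate needs no contraction. With a general hidden kernel, a bound on the contraction time restores the $\epsilon^{-2}$ rate.

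## 5 Conclusion

We characterized the kernels of Bellman seminorms that are compatible with policy optimization, and determined their statistical value up to logarithmic factors. A known kernel lets $p_E(Q^*)$ replace the bias span. A hidden kernel costs an additional factor of $\min\{1/\epsilon,\,m,\,\tau/B\}$.

Three limitations remain. Our algorithm is model-based. With a hidden kernel, it needs the bounds $B$, $m$ and $\tau$ as inputs. Finally, we have not determined the full dependence on $S$ and $A$ outside the size conditions of Theorem 3.

# Appendices

## A Supplementary Results for Section 2

### A.1 Proof of Theorem 1

**1 implies 3.** For $f\in E$, the functions $Q$ and $Q+f$ have the same greedy actions, and $\mathcal H(Q+f)=\mathcal H(Q)+Pf$. Hence
$$
p_E(\mathcal H(Q_1)-\mathcal H(Q_2))\le\|\mathcal H(Q_1)-\mathcal H(Q_2+f)\|\le\|Q_1-Q_2-f\|.
$$
Minimizing over $f$ gives statement 3, which clearly implies statement 2.

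**2 implies 1.** Any $f\in E$ has the same greedy actions as the zero function, so $f$ is a state function. The Lipschitz property then gives $Pf=\mathcal H(f)-\mathcal H(0)\in E$.

**The largest kernel.** If $E$ is admissible and $f\in E$, then $\mathbb E[f(S_t)\mid S_0=s]=(P^tf)(s)$ under every policy. So $E\subseteq E^\star$. Conversely, let $f\in E^\star$. Taking $t=1$ shows that $Pf$ is a state function. Since $\mathbb E[(Pf)(S_t)\mid S_0]=\mathbb E[f(S_{t+1})\mid S_0]$, we have $Pf\in E^\star$. Thus $E^\star$ is admissible. ∎

### A.2 Proof of Lemma 1

Every state function $v$ satisfies $\|Pv-qv(o)e\|\le(1-q)\|v\|$. Replacing $v$ by $v-f$ with $f\in E$ gives $p_E(Pv)\le(1-q)p_E(v)$, and the same argument applies to $P_\pi$. Since $p_E(V_{Q_1}-V_{Q_2})\le p_E(Q_1-Q_2)$, the operator $\mathcal H$ is a $(1-q)$-contraction. The fixed-point theorem provides $Q^*$, and
$$
p_E(Q^*)=p_E(\mathcal H(Q^*))\le(1-q)p_E(Q^*)+p_E(\mathcal H(0)).
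$$
Since $\mathcal H(0)=\mathcal R$, the result follows. ∎

## B Supplementary Results for Section 3

### B.1 Proof of Lemma 2

We use the standard comparison principle, for both $P$ and $\hat P$:

- If $r+Pv-(1+\lambda)v\le b$ at all pairs, then $V_\lambda[r]\le v+b/\lambda$.
- If $r+Pv-(1+\lambda)v\ge-b$ at all pairs $(s,\pi(s))$, then $V^\pi_\lambda[r]\ge v-b/\lambda$.

Write $V=V_\lambda[r]$, $\xi=\lambda\Delta/24$ and $\theta=\xi/(RW)$, so that $\theta W\le1/24$. For $\vartheta\in\{\theta,-\theta\}$, let $\psi_\vartheta(x)=(e^{\vartheta x}-1)/\vartheta$, applied entrywise. In this proof, $e^x$ denotes the exponential.

**Concentration.** Fix $(s,a)$ and $\vartheta$, and let $v$ be independent of the samples at $(s,a)$. By Markov's inequality applied to $\exp(n\vartheta\hat Pv)$,
$$
Z_\vartheta(v):=\operatorname{sgn}(\vartheta)\Big[\hat Pv-\vartheta^{-1}\log Pe^{\vartheta v}\Big](s,a)\le\xi \tag{11}
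$$
with probability at least $1-\exp(-n\theta\xi)$. Note that $\theta\xi=(\lambda\Delta)^2/(576RW)$.

If $\|V\|\le W$, we apply Eq. (11) to the deterministic function $v=\psi_\vartheta^{-1}(V)$, whose norm is at most $2W$.

To treat $v=\hat V$, we use the absorbing-state idea of [Agarwal et al., 2020]. Let $v^{s,x}$ equal $x$ at $s$ and satisfy the empirical Bellman equation at all other states. This function is unique, independent of the samples at $s$, and $1$-Lipschitz in $x$. Moreover, $\hat V=v^{s,\hat V(s)}$. We apply Eq. (11) to $v^{s,x}$ for all $x$ in a $\xi/2$-net of $[-2W,2W]$ with at most $96W/(\lambda\Delta)+1$ points.

The map $Z_\vartheta$ is $2$-Lipschitz in the sup norm. By a union bound, with probability at least $1-\delta$ we have $Z_\vartheta(v)\le2\xi$ at all pairs and for both signs, in each of the following cases:

- $v=\psi_\vartheta^{-1}(V)$, provided that $\|V\|\le W$;
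- $v=\hat V$, provided that $\|\hat V\|\le2W$.

**Comparing residuals.** Let $v$ be either of these functions, and let $w=\psi_\vartheta(v)$. The inequality $\log y\le y-1$, applied to $y=e^{-\vartheta v}Pe^{\vartheta v}$, turns $Z_\vartheta(v)\le2\xi$ into
$$
\operatorname{sgn}(\vartheta)\big[\hat Pv-v-e^{-\vartheta v}(Pw-w)\big]\le2\xi .
$$
Define the residuals $\hat X=r+\hat Pv-(1+\lambda)v$ and $X=r+Pw-(1+\lambda)w$. The expression in brackets equals
$$
\hat X-e^{-\vartheta v}X-(1-e^{-\vartheta v})r+\lambda\big(v-\psi_{-\vartheta}(v)\big).
$$
Since $|\vartheta v|\le2\theta W\le1/12$, we have
$$
|(1-e^{-\vartheta v})r|\le4\theta WR=4\xi,\qquad |v-\psi_{\pm\vartheta}(v)|\le4\theta W^2\le4\xi/\lambda .
$$
Therefore
$$
\operatorname{sgn}(\vartheta)\big[\hat X-e^{-\vartheta v}X\big]\le10\xi,\qquad\|v-w\|\le4\xi/\lambda. \tag{12}
$$

**Part 1.** Here $w=V$, so $X\le0$, with equality at optimal actions. For $\vartheta=\theta$, Eq. (12) gives $\hat X\le10\xi$ everywhere. For $\vartheta=-\theta$, it gives $\hat X\ge-10\xi$ at optimal actions. The comparison principle for $\hat P$ yields $\|\hat V-V\|\le14\xi/\lambda\le W$.

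**Part 2.** Here $v=\hat V$, so $\hat X\le0$, with equality at the actions of $\hat\pi$. For $\vartheta=\theta$, Eq. (12) gives $X\ge-20\xi$ at those actions, and so $V_\lambda^{\hat\pi}[r]\ge\hat V-24\xi/\lambda$. For $\vartheta=-\theta$, it gives $X\le20\xi$ everywhere, and so $V\le\hat V+24\xi/\lambda$. Finally, $24\xi/\lambda=\Delta$. ∎

### B.2 Proof of Lemma 3

Let $c_t$ be the supremum of the norms of all products of $t$ consecutive factors $K_i$. Then $c_1\le2$. For $t\ge1$,
$$
M_{i+t}K_i=\lambda_{i+t}G_{i+t}(I-P)G_i=2^{-t}M_iK_{i+t}.
$$
Writing $K_{i+t}=I-M_{i+t}$ and using commutativity, we obtain
$$
K_i\cdots K_{i+t}=K_i\cdots K_{i+t-1}-2^{-t}M_iK_{i+1}\cdots K_{i+t}.
$$
Hence $c_{t+1}\le(1+2^{-t})c_t$, and $c_t\le2\cdot\frac32\cdot\frac54\cdot\exp(1/4)<5$. ∎

### B.3 Proof of Corollary 1

Let $\tau=\lceil\log(2\kappa)/(1-\gamma)\rceil$. Then $\mathcal H^\tau$ is a $1/2$-contraction in $p_E$. Equation (1) has a solution $Q^*$, and $\mathcal H^\tau(Q^*)-Q^*\in E$. Since $0\le\mathcal H^\tau(0)\le\tau e$, we have $p_E(Q^*)\le p_E(Q^*)/2+\tau/2$. So Assumption 1 holds with $B=\tau$.

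Now fix any deterministic $\pi_0$. Near a Q-function whose only greedy policy is $\pi_0$, the operator $\mathcal H$ is affine, with linear part $\Lambda Q=PQ_{\pi_0}$. By homogeneity, $p(\Lambda Q)\le\gamma p(Q)$ for all $Q$. Since $P_{\pi_0}^\tau v=(\Lambda^\tau v)_{\pi_0}$, we obtain
$$
p_E(P_{\pi_0}^\tau v)\le p_E(\Lambda^\tau v)\le\kappa\gamma^\tau p_E(v)\le p_E(v)/2 .
$$
Theorem 2 therefore applies with $\Gamma=\tau$. ∎

## C Supplementary Results for Section 4

### C.1 Proof of Theorem 3

The navigation tree below follows [Jaksch et al., 2010], and the mixture calculation follows [Paninski, 2008]. Set
$$
k=\max\{1,\lfloor\Gamma/(40B)\rfloor\},\qquad q=\frac1{kB},\qquad\eta=40k\epsilon,\qquad d=\lfloor\log_2(S/4)\rfloor .
$$
The hypotheses give $\Gamma/80\le kB\le\Gamma$, $\eta\le1$, $d\ge2$ and $qd\le1/4$.

**States and rewards.** Let $b_z=\min\{z,k+1-z\}$ and $w_z=b_z^2$ for $0\le z\le k+1$. There are two kinds of states.

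- The *tree states* form a complete binary tree of depth $d$ and have reward $1/2$. A pair consisting of a leaf and an action is called an *arm*. There are $U=2^dA\ge SA/8\ge4$ arms.
- The *outcome states* form a set $\mathcal X$ divided into levels $y=0,\dots,k$. Level $y$ has $k(w_y+w_{y+1})$ states, each with reward $(y+1/2)/(k+1)$.

Since $\sum_zb_z\ge k(k+1)/4$, the Cauchy–Schwarz inequality gives the lower bound in
$$
k^2(k+1)^2/8\le|\mathcal X|=2k\sum_zw_z\le2k^4. \tag{13}
$$
Each kind therefore uses at most $S/2$ states. Any remaining states are copies of the root that are never entered, and we count them as tree states.

A *labeling* $\sigma:\mathcal X\to\{\pm1\}$ assigns $+1$ to exactly $kw_y$ states of each level $y$. For $x$ in level $y$, put $z(x)=y$ if $\sigma(x)=1$, and $z(x)=y+1$ otherwise. Each $z\in\{1,\dots,k\}$ then has exactly $kw_z$ states of each sign, and
$$
\mathcal R(x)=\frac{z(x)+\sigma(x)/2}{k+1}.
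$$

**Transitions.** An instance is indexed by an arm $i$ and a labeling $\sigma$. From every state, the chain moves to the root with probability $q$.

- An outcome state stays where it is with the remaining probability $1-q$.
- A tree state *exits* to $\mathcal X$ with probability $q$. With the remaining probability $1-2q$, a leaf stays where it is, while an internal node moves to its left child under the first action and to its right child under any other action.

The exit distribution is uniform on $\mathcal X$, except at arm $i$, where it is $(1+\eta\sigma(x))/|\mathcal X|$.

**Verifying the assumptions.** Both exit distributions give the same mass to each set $\{x:z(x)=z\}$. These $k$ sets and the set of tree states therefore define an admissible partition kernel $E_1$ with $k+1$ cells.

Let $u=z/(k+1)-1/2$ on $\mathcal X$, and let $u=0$ on the tree. The symmetry $w_z=w_{k+1-z}$ gives $Pu=(1-q)u$. So the space $E_0\subseteq E_1$ spanned by $e$ and $u$ is also admissible.

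For $E\in\{E_0,E_1\}$, we have $p_E(\mathcal R)\le1/(2(k+1))$. By Lemma 1, Assumption 1 holds, and part 2 of Assumption 2 holds for every $\pi_0$ because $\tau\ge kB$. If $k\ge2$, then $E_1$ has $k+1\le m$ cells. If $k=1$, then $u=0$, and $E_0$ is the one-cell kernel in every instance, which also covers the case of a known kernel. If $m=\infty$, we may always use $E_0$.

**Near-optimal policies identify the arm.** Let $\omega_\pi(j)$ be the stationary frequency of arm $j$ under $\pi$. The balance equations on the tree do not involve $(i,\sigma)$. They give the tree total mass $1/2$, and
$$
\sum_j\omega_\pi(j)=\bar\omega:=(1-2q)^d/2\ge1/4 .
$$
An outcome state $x$ has stationary mass $(1/2+\eta\,\omega_\pi(i)\sigma(x))/|\mathcal X|$. Since $u$, $\sigma$ and $\sigma u$ all sum to zero over $\mathcal X$, the average reward is
$$
\frac12+\frac{\eta\,\omega_\pi(i)}{2(k+1)} .
$$
Some policy has $\omega_\pi(i)=\bar\omega$, so a policy with $\omega_\pi(i)\le\bar\omega/2$ loses at least $\eta/(32k)>\epsilon$. Let $\hat\imath$ be a most frequent arm of the output policy. If that policy is $\epsilon$-optimal, then $\hat\imath=i$.

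**The special arm is hard to detect.** Let $n=\lfloor k^2/(400q\eta^2)\rfloor$ and $\beta=nq\eta^2\le k^2/400$. We compare $n$ samples from arm $i$ under uniform exits with $n$ samples under a uniformly random labeling.

For a fixed $\sigma$, the likelihood ratio of one sample is $1+\eta\sigma(x)$ on $\mathcal X$ and $1$ elsewhere. For independent uniform labelings $\sigma$ and $\sigma'$, the $\chi^2$-divergence of the mixture therefore satisfies
$$
1+\chi^2=\mathbb E\left(1+\frac{q\eta^2\langle\sigma,\sigma'\rangle}{|\mathcal X|}\right)^{n}\le\mathbb E\exp\left(\frac{\beta\langle\sigma,\sigma'\rangle}{|\mathcal X|}\right).
$$
Because $|b_y-b_{y+1}|\le1$, we have $(w_y-w_{y+1})^2\le2(w_y+w_{y+1})$. Hence
$$
\mathbb E[\langle\sigma,\sigma'\rangle\mid\sigma']=\sum_{y=0}^k\frac{k(w_y-w_{y+1})^2}{w_y+w_{y+1}}\le2k(k+1).
$$

Moreover, $\langle\sigma,\sigma'\rangle=2\sum_{x:\sigma'(x)=1}\sigma(x)$. Given $\sigma'$, this sum consists of $|\mathcal X|/2$ signs, drawn without replacement within each level and independently across levels. By [Hoeffding, 1963], a sum $Y$ of $t$ signs drawn without replacement satisfies $\mathbb E\exp(a(Y-\mathbb EY))\le\exp(ta^2/2)$. Taking $a=2\beta/|\mathcal X|$ and using Eq. (13), we obtain
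$$
1+\chi^2\le\exp\left(\frac{2\beta k(k+1)+\beta^2}{|\mathcal X|}\right)\le\exp\left(\frac{16\beta}{k^2}+\frac{8\beta^2}{k^4}\right)<1.05 .
$$
The total variation distance is thus at most $\sqrt{\chi^2}/2<1/8$.

**Adaptive sampling.** Suppose that $N\le U(n+1)/4$. Let $\mathbb P_0$ be the law of the algorithm when all exits are uniform, let $N_i$ be the number of queries to arm $i$, and let $\mathcal E_i=\{N_i\le n,\ \hat\imath\ne i\}$. Then
$$
\frac1U\sum_i\mathbb P_0(\mathcal E_i^c)\le\frac{N}{U(n+1)}+\frac1U\le\frac12 ,
$$
so $\mathbb P_0(\mathcal E_i)\ge1/2$ for some $i$.

Draw all samples in advance. The event $\mathcal E_i$ is determined by the first $n$ samples of arm $i$, the samples of the other pairs, and the internal randomness of the algorithm. These three are independent, and only the first changes its law when we pass from $\mathbb P_0$ to the mixture of the instances $(i,\sigma)$. Hence $\mathcal E_i$ has probability at least $3/8$ under that mixture, and the algorithm does not succeed on at least one instance.

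Success on all instances therefore requires
$$
N>\frac{U(n+1)}4\ge\frac{SA}{32}\cdot\frac{kB}{640000\,\epsilon^2}.
$$
Since $kB\ge\Gamma/80$, the theorem follows. ∎
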